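# Screening Graphical Models With Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the connected components of the hub graphical lasso estimate without solving the full $p$-dimensional problem. Tan et al. (2014) gave a sufficient condition and a necessary condition for this estimate to be block diagonal. Their screening rule can leave one block of size $p$ even when every component of the estimate has at most three nodes. We give two improvements whose guarantees depend on the size of the estimate instead of on $p$. The first is a weaker sufficient condition that can still be checked in $O(p^2)$ operations. It leaves a number of variables polynomial in the number of non-isolated nodes at a slightly smaller penalty. The second is an algorithm that finds the components exactly. If the estimate has $h$ hubs and components of size at most $m$, the algorithm solves subproblems on only $O((hmm_0)^2)$ variables, where $m_0\le m$ is the size of the largest graphical lasso component. Both results hold for every correlation matrix. Finally, we show that an exact rule running in quadratic time would give a quadratic-time algorithm for triangle detection.

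## 1. Introduction

Gaussian graphical models describe conditional dependence among a large number of variables, such as the expression levels of genes. Each variable is a node, and the edges are the non-zero off-diagonal entries of the precision matrix. In many applications a few nodes, called *hubs*, carry a large share of the edges. The *hub graphical lasso* (HGL) of Tan et al. (2014) estimates such a graph by convex optimization. It has a tuning parameter $\lambda_1$ for ordinary edges, and tuning parameters $\lambda_2,\lambda_3$ for hubs.

One iteration of the standard HGL algorithm costs $O(p^3)$ operations. It is therefore useful to know that the solution is block diagonal, so that the blocks can be handled separately. Let $S$ be the empirical covariance matrix. Given a partition $C_1,\dots,C_K$ of the variables, let $S_{\max}$ be the largest $|S_{jj'}|$ with $j$ and $j'$ in different parts. Theorems 1 and 2 of Tan et al. (2014) give

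$$
S_{\max}<\min\Big\{\lambda_1,\frac{\lambda_2}{2}\Big\}
\ \Longrightarrow\ \text{block diagonal}\ \Longrightarrow\
S_{\max}\le\min\Big\{\lambda_1,\frac{\lambda_2+\lambda_3}{2}\Big\}. \tag{1}
$$

We have written the last inequality in the non-strict form that their proof yields.

However, the sufficient condition ignores $\lambda_3$, and it treats every node as a possible hub. The blocks it produces can be arbitrarily larger than the components of the solution.

Here we show that the threshold $\lambda_2/2$ is needed exactly at the estimated hubs (Theorem 1). This is a short consequence of the optimality conditions. The difficulty is to locate the hubs, and our main results address it.

1. Every hub lies within a logarithmic distance of an explicit set of nodes, in a metric computed from $S$. This weakens the sufficient condition in (1), requires no optimization, and gives a size guarantee free of $p$ (Theorem 2).
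2. The components can be found exactly from subproblems on $O((hmm_0)^2)$ variables, with a constant depending only on the tuning parameters (Theorem 3). For most $\lambda_2$, the subproblems exceed the total size of the components containing hubs by at most a factor $h\cdot\mathrm{poly}(m_0,\log p)$ (Theorem 4).
3. Deciding whether the solution is block diagonal is at least as hard as detecting a triangle in a graph (Theorem 5).

We make no assumption on the conditioning of $S$, on the size of the non-zero entries of the solution, or on strict complementarity.

In related work, Witten et al. (2011) and Mazumder and Hastie (2012) showed that thresholding $S$ gives the exact components of the graphical lasso. Exact rules are also known for several joint estimators whose penalties separate over edges (Danaher et al., 2014; Yang et al., 2015; Wang, Liu and Liu, 2026), and Vu (2018) explained exact thresholding through invariance. For penalties that couple the edges at a node, Mohan et al. (2014) obtained conditions with a gap like the one in (1). Wang, Tang, He and Lin (2023) developed a faster solver for HGL.

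Our algorithm is a working set method. For such methods, Yuan et al. (2023) prove finite termination, Bai et al. (2026) treat overlapping groups, and Cheng and Wong (2025) bound the working set for the lasso in terms of the sparsity and the target accuracy. We know of no earlier bound, independent of $p$, on the subproblems needed to find the exact HGL components.

Section 2 sets up the problem. Section 3 gives the conditions for a block diagonal solution, and Section 4 treats exact recovery of the blocks. Section 5 is a discussion. Proofs are in the appendices.

## 2. The General Formulation

In this section, we introduce a version of HGL in which only some nodes may be hubs.

### 2.1 The Restricted Hub Penalty

We standardize the variables, so that $S$ is positive semidefinite with unit diagonal. It may be singular. (Lemmas 1 and 2 and Theorem 1 need only a positive diagonal.) We write $X_j$ for the $j$th column of a matrix $X$, and $\|X\|_1$ for the sum of its absolute entries. The *components* of a symmetric matrix are those of the graph of its non-zero entries.

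Let $\lambda_1,\lambda_2,\lambda_3>0$, and put

$$
a=\frac{\lambda_2}{2},\qquad b=\frac{\lambda_3}{2},\qquad \tau=\min\{1,\lambda_1,a\},\qquad
\psi_a(x)=\Big(\sum_i(|x_i|-a)_+^2\Big)^{1/2}.
$$

For $H\subseteq\{1,\dots,p\}$, let HGL($H$) be the problem

$$
\underset{\Theta=Z+V+V^T\succ0}{\text{minimize}}\ \Big\{-\log\det\Theta+\langle S,\Theta\rangle+\lambda_1\sum_{i\ne j}|Z_{ij}|+\lambda_2\|V\|_1+\lambda_3\sum_j\|V_j\|_2\Big\},
$$

where $Z$ is symmetric, $V$ has zero diagonal, and $V_j=0$ for $j\notin H$. The choice $H=\{1,\dots,p\}$ is HGL, with the $\ell_2$ column norm adopted by Tan et al. (2014). The choice $H=\emptyset$ is the graphical lasso.

For a solution $\Theta$, we write $W=\Theta^{-1}$ and $R=W-S$. Hats denote the HGL solution, and the superscript $0$ denotes the graphical lasso solution. We fix any optimal pair $(\hat Z,\hat V)$ and call $\hat H=\{j:\hat V_j\ne0\}$ the set of *hubs*.

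### 2.2 Optimality Conditions

The following conditions are standard; see also Wang, Tang, He and Lin (2023).

**Lemma 1.** *HGL($H$) has a solution, and $\Theta$ is unique. A feasible pair $(Z,V)$ is optimal if and only if the following hold.*

- **(K1)** *$R$ has zero diagonal, $|R_{ij}|\le\lambda_1$, and $R_{ij}=\lambda_1\operatorname{sign}(Z_{ij})$ whenever $i\ne j$ and $Z_{ij}\neq0$.*
- **(K2)** *$\psi_a(R_j)\le b$ for all $j\in H$.*
- **(K3)** *If $V_j\ne0$, then $\operatorname{sign}(R_{ij})(|R_{ij}|-a)_+=bV_{ij}/\|V_j\|_2$ for all $i$.*

Let $G(H)$ be the graph that joins $i\neq j$ when

$$
|S_{ij}|>\lambda_1,\qquad\text{or}\qquad |S_{ij}|>a\ \text{ and }\ \{i,j\}\cap H\ne\emptyset .
$$

**Lemma 2.** *The solution of HGL($H$) is block diagonal over the components of $G(H)$. It is obtained by solving the problem on each component separately.*

## 3. Conditions for a Block Diagonal HGL Solution

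We first give an exact condition in terms of the hubs, and then a sufficient condition in terms of $S$ alone.

### 3.1 A Necessary and Sufficient Condition

**Theorem 1.** *The components of $\hat\Theta$ are the components of $G(\hat H)$.*

Replacing $\hat H$ by any superset gives a sufficient condition. The set of all nodes gives the one in (1).

### 3.2 An Explicit Sufficient Condition

We now construct a smaller superset. Fix $0<\epsilon<\min\{a,1\}$, and let $e_{ij}=(|S_{ij}|-a)_+$ for $i\ne j$. Define

$$
U=\Big\{j:\ \max_{i\ne j}|S_{ij}|>\lambda_1\ \text{ or }\ \sum_{i\ne j}(|S_{ij}|-a+\epsilon)_+^2>b^2\Big\}.
$$

Let $U^+$ consist of $U$ and of all $i$ with $e_{ij}>0$ for some $j\in U$. Give each pair with $e_{ij}>0$ the length

$$
2\operatorname{arccosh}(1+\epsilon/e_{ij}),
$$

so that pairs barely above the threshold are long. Let $d(j)\in[0,\infty]$ be the shortest-path distance from $U^+$ to $j$. Finally, set

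$$
H_\epsilon=\{j:d(j)\le r\},\qquad r=\log\frac{2|U^+|\log(2/\tau)}{\tau\epsilon^2},
$$

with $H_\epsilon=\emptyset$ if $U=\emptyset$. Dijkstra's algorithm computes this set in $O(p^2)$ operations.

**Theorem 2.**

*(a) Every hub belongs to $H_\epsilon$. Consequently, $\hat\Theta$ is block diagonal over $C_1,\dots,C_K$ provided that, for all $j$ and $j'$ in different parts,*

$$
|S_{jj'}|\le\lambda_1,\qquad\text{and}\qquad |S_{jj'}|\le\lambda_2/2\ \text{ if }j\in H_\epsilon .
$$

*(b) Suppose that the HGL solution at $(\lambda_1,\lambda_2-2\epsilon,\lambda_3)$ has $n_\epsilon$ non-isolated nodes. Then $G(H_\epsilon)$ has at most $Cn_\epsilon^{\kappa}$ non-isolated nodes, where*

$$
\kappa=1+\frac{\log(1+b^2/\epsilon^2)}{2\operatorname{arccosh}(1+\epsilon/b)}
$$

*and $C$ depends only on $\epsilon$ and the tuning parameters.*

Part (a) certifies every partition that (1) certifies. The rule in (1) has no guarantee like part (b), as the next example shows.

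**Example 1.** Let $(\lambda_1,\lambda_2,\lambda_3)=(1,\,0.2,\,0.2\sqrt2)$ and $p\ge9$. Let $S$ be tridiagonal, with $S_{12}=0.5$ and $S_{j,j+1}=0.15$ for $j\ge2$. The rule in (1) leaves one block of size $p$. For $\epsilon=0.05$ we have $U^+=\{1,2,3\}$ and $r\approx11.18$, and each further step along the path has length about $2.63$. Thus $H_\epsilon=\{1,\dots,7\}$. Theorem 2 leaves one block of size 8 and isolates all other nodes.

## 4. Finding the Blocks Exactly

In this section, we allow the screening procedure to solve small instances of HGL($H$). We treat these instances as solved exactly.

### 4.1 Formulation and Algorithm

Call the components of $G(\emptyset)$ *cells*, and let $m_0$ be the size of the largest cell. By Theorem 1, each component of $\hat\Theta$ is a union of cells. Let $m$ be the size of the largest component of $\hat\Theta$, and let $h=|\hat H|$.

Let $\mathrm{cl}(H)$ be the union of the components of $G(H)$ that meet $H$. By Lemma 2, the solution of HGL($H$) agrees with $\Theta^0$ outside this *working set*. The set $\mathrm{cl}(\{j\})$ consists of the cell of $j$ and the cells containing some $i$ with $|S_{ij}|>a$. Moreover,

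$$
\mathrm{cl}(H)=\bigcup_{j\in H}\mathrm{cl}(\{j\}). \tag{2}
$$

Call $j$ a *violator* of a solution of HGL($H$) if $\psi_a(R_j)>b$. By Lemma 1, the solution equals $\hat\Theta$ if and only if it has no violator. The obvious procedure adds all violators to $H$ and solves again. It can lose the entire benefit of screening.

**Example 2.** Use the tuning parameters of Example 1, so that $a=0.1$ and $b^2=0.02$. Let $p\ge5$. Take standardized variables with $S_{12}=S_{13}=0.24$ and $S_{23}=0$. For $i\ge4$, let variable $i$ be $\rho$ times variable 2 plus independent noise, where $\rho=0.1+0.05/\sqrt{p-3}$.

Conditions (K1)–(K3) hold with $\hat H=\{1\}$, $\hat W_{12}=\hat W_{13}=0.04$, $\hat W_{23}=0.04^2$, and all other correlations zero. Hence $h=1$ and $m=3$. The conditions in (1) neither certify nor exclude any non-trivial partition. At $\Theta^0=I$, nodes 1 and 2 are both violators, the latter because $0.14^2+0.05^2>b^2$. Adding them gives a working set containing all $p$ nodes.

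We use two safeguards. First, we ignore nodes for which $\mathrm{cl}(\{j\})$ is too large to belong to a hub. Second, we admit violators from only a limited number of cells in each round. The cells are ranked by how far their fitted correlations have moved from the graphical lasso fit.

> **Algorithm 1.** The inputs are positive integers $\bar h$ and $\bar m$.
>
> 1. **Initialize.**
>    - (a) Compute $\Theta^0$ cell by cell.
>    - (b) Set $J=\{j:|\mathrm{cl}(\{j\})|\le\bar m\}$ and $k=\lfloor217\,\bar h\bar m m_0/\tau^2\rfloor$.
>    - (c) Let $H$ be the set of violators of $\Theta^0$ in $J$. If $|H|>\bar h\bar m$, report failure.
> 2. **Iterate** for at most $\bar h$ rounds.
>    - (a) Solve HGL($H$) on $\mathrm{cl}(H)$, component by component.
>    - (b) If there is no violator, return the solution and its components.
>    - (c) Give each cell $A$ the score $\eta_A=\max_{j\in A}\|W_j-W_j^0\|_\infty$.
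>    - (d) Among the cells containing a violator in $J$, select the $k$ with the highest scores, or all of them if there are fewer. Add their violators in $J$ to $H$.
> 3. If nothing has been returned, report failure.

### 4.2 Some Properties of the Algorithm

**Theorem 3.** *For every correlation matrix and all positive tuning parameters, the following hold.*

*(a) Any solution returned by Algorithm 1 is $\hat\Theta$.*

*(b) Every working set in Step 2(a) has at most $217\,(\bar h\bar m m_0/\tau)^2$ nodes.*

*(c) If $\bar h\ge h$ and $\bar m\ge m$, the algorithm returns within $\max\{h,1\}$ rounds.*

We need not know $h$ or $m$. For $t=1,2,4,\dots$, run the algorithm with every pair of powers of two whose product is $t$. A run succeeds for some $t<4m\max\{h,1\}$, so the bound in (b) grows by at most a factor of 16.

Apart from the subproblems, the algorithm uses $O(p^2)$ operations at the start and $O(p+|\mathrm{cl}(H)|^2)$ per round. This is because $W-W^0$ vanishes outside $\mathrm{cl}(H)\times\mathrm{cl}(H)$. Also, each subproblem lies within one block given by (1). In Example 2, the inputs $\bar h=1$ and $\bar m=3$ lead to a single subproblem on three variables.

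For most values of $\lambda_2$, the dependence on the component sizes is linear. Let $\Omega$ be the union of the components of $\hat\Theta$ on which $\hat\Theta$ differs from $\Theta^0$, and let $N=|\Omega|$. Each of these components contains a hub, so $N\le hm$. The final working set of a successful run necessarily contains $\Omega$.

**Theorem 4.** *Fix $S$, $\lambda_1$, $\lambda_3$ and $0<\epsilon\le\min\{1,\lambda_1\}$, and put*

$$
\Gamma=4m_0^2(1+b^2)\,\epsilon^{-4}\log(3/\epsilon).
$$

*There is a union of at most $2+\log_2p$ intervals, each of length $4\epsilon$, with the following property. If $\lambda_2>0$ lies outside this union, $\bar h\ge h$ and $\bar m\ge m$, then every working set in Algorithm 1 has at most $2h\Gamma^2N$ nodes.*

The choice $\bar h=\bar m=p$ is allowed here. Taking $\epsilon$ of order $\delta/\log p$ gives an exceptional set of length at most $\delta$, and makes $\Gamma$ polynomial in $m_0$, $\log p$ and $1/\delta$.

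### 4.3 A Lower Bound for Exact Rules

For the graphical lasso, the exact components can be read from $S$ in $O(p^2)$ time. The next result is an obstacle to any such rule for HGL.

**Theorem 5.** *From a graph on $n$ vertices, one can construct in $O(n^2)$ operations a positive definite correlation matrix of order $O(n)$, tuning parameters, and a partition into two parts, such that the HGL solution is block diagonal over the partition if and only if the graph has no triangle. All numbers in the construction are rational with $O(\log n)$ bits.*

The fastest known methods for detecting triangles in dense graphs use matrix multiplication (Itai and Rodeh, 1978). We know of no quadratic-time algorithm.

## 5. Discussion

We have given screening procedures for HGL whose output is controlled by the size of the estimated network. Theorem 2 needs only the entries of $S$, and compares its output with the solution at a slightly smaller penalty. Theorems 3 and 4 use small subproblems and recover the exact components at the given penalty. Theorem 5 explains why an exact thresholding rule should not be expected.

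Our bounds are worst-case bounds with large constants, and we have not studied the procedures numerically. The exponent in Theorem 2(b) grows as $\epsilon$ decreases. Theorems 3 and 4 depend on the total number of hubs, so they are strongest when hubs are few, which is the setting for which HGL was designed. It would be interesting to obtain a bound in terms of the largest component alone, and to treat the hub covariance graph and the hub binary network of Tan et al. (2014).

## Appendix A: Optimality Conditions and Their Consequences

### Proof of Lemma 1

The penalty is at least $\tau\sum_{i\ne j}|\Theta_{ij}|$. Hence, for small $t>0$, the objective is at least

$$
-\log\det\Theta+\langle(1-t)S+t\operatorname{diag}(S),\Theta\rangle .
$$

The matrix in the inner product is positive definite. The sublevel sets in $(Z,V)$ are therefore compact, and a solution exists. Strict convexity of $-\log\det$ makes $\Theta$ unique.

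The gradients of the loss in $Z$ and $V$ are $-R$ and $-2R$. Stationarity in $Z$ is (K1). Stationarity in $V_j$, for $j\in H$, says that $R_j$ is a subgradient of $a\|\cdot\|_1+b\|\cdot\|_2$ at $V_j$. This is (K2) when $V_j=0$. Otherwise it is (K3), which gives $\psi_a(R_j)=b$. ∎

### Three Consequences

The following facts hold for a solution of any HGL($H$).

**(F1) No cancellation.** By (K1) and (K3), for $i\ne j$, each non-zero number among $Z_{ij},V_{ij},V_{ji}$ has the sign of $R_{ij}$. Thus

$$
|\Theta_{ij}|=|Z_{ij}|+|V_{ij}|+|V_{ji}|,\qquad \Theta_{ij}R_{ij}=|\Theta_{ij}||R_{ij}|\ge\tau|\Theta_{ij}|.
$$

**(F2) Comparison.** Let $R'$ be symmetric with zero diagonal and $|R'_{ij}|\le\lambda_1$. By (K1),

$$
\langle\Theta,R'-R\rangle\le2\sum_j\langle V_j,R'_j-R_j\rangle .
$$

The $j$th term is non-positive whenever $\psi_a(R'_j)\le b$, because then

$$
\langle V_j,R_j'\rangle\le a\|V_j\|_1+b\|V_j\|_2=\langle V_j,R_j\rangle .
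$$

**(F3) Size.** If $B$ is a union of components of $\Theta$, then $\|\Theta_{BB}\|_1\le3|B|/\tau$. Indeed, $S\succeq0$ and (F1) give

$$
|B|=\langle W_{BB},\Theta_{BB}\rangle\ge\langle R_{BB},\Theta_{BB}\rangle\ge\tau\sum_{i\ne j\in B}|\Theta_{ij}|.
$$

Since $W$ is a correlation matrix, the diagonal satisfies

$$
\Theta_{jj}=1-\sum_{i\ne j}W_{ij}\Theta_{ij}\le1+\sum_{i\ne j}|\Theta_{ij}|.
$$

Summing over $j\in B$ proves the claim.

### Proof of Lemma 2

Solve the problem on each component and assemble the solutions. Between components we have $R_{ij}=-S_{ij}$. These entries are at most $\lambda_1$ in absolute value, and at most $a$ if $j\in H$. So (K1)–(K3) hold for the assembled solution. ∎

## Appendix B: Conditions for a Block Diagonal Solution

### Proof of Theorem 1 (Necessary and Sufficient Condition)

The matrix $\hat\Theta$ solves HGL($\hat H$). By Lemma 2, it is block diagonal over the components of $G(\hat H)$.

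Conversely, let $i$ and $j$ lie in different components of $\hat\Theta$. Then $\hat R_{ij}=-S_{ij}$, so $|S_{ij}|\le\lambda_1$. By (F1), $\hat V_{ij}=\hat V_{ji}=0$. If either node is a hub, (K3) gives $|S_{ij}|\le a$. Hence $i$ and $j$ are not adjacent in $G(\hat H)$. ∎

### Proof of Theorem 2 (Explicit Sufficient Condition)

We begin with a lemma that is also used in Appendix D.

**Lemma 3.** *Let $0<a'\le a-\epsilon$.*

*(i) If $\psi_{a'}(x)\le b$ and $\psi_a(y)\ge b$, then $\|y-x\|_\infty\ge\epsilon$.*

*(ii) In the HGL solution with $\lambda_2=2a'$, each node $j$ has at most $b^2/\epsilon^2$ nodes $i$ outside its component with $|S_{ij}|>a$.*

*Proof.* If $\|y-x\|_\infty<\epsilon$, then each positive term $(|y_i|-a)_+$ is strictly smaller than $(|x_i|-a')_+$. Thus $\psi_a(y)<b$, which proves (i). In (ii), each such $i$ has residual $-S_{ij}$ and contributes more than $\epsilon^2$ to the square of the left side of (K2). ∎

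The proof of part (a) adapts the exponential weight method of Agmon (1982). We drop the hats. If $U=\emptyset$, then $(Z,V)=(I,0)$ satisfies Lemma 1, so $\Theta=I$ and there are no hubs by (F1). Both parts are then immediate. Assume $U\ne\emptyset$, and put $u=|U^+|$.

**Step 1: a bound on $U^+$.** Let $Q$ equal $(1-\tau/2)S+(\tau/2)I$ on $U^+\times U^+$, and agree with the identity elsewhere. Let $Y_{ij}=\operatorname{sign}(\Theta_{ij})$ for distinct $i,j\in U^+$, and $Y_{ij}=0$ otherwise. Set $R'=Q-S+(\tau/2)Y$.

The entries of $R'$ in $U^+\times U^+$ are at most $\tau$ in absolute value. Its other off-diagonal entries are $-S_{ij}$. By the definitions of $U$ and $U^+$, we have $|R'_{ij}|\le\lambda_1$ and $\psi_a(R'_j)\le b$ for all $i,j$. Now (F2), concavity of $\log\det$, and $\det W\le1$ give

$$
\frac\tau2\sum_{i\ne j\in U^+}|\Theta_{ij}|\le\langle\Theta,W-Q\rangle\le\log\det W-\log\det Q\le u\log\frac2\tau. \tag{3}
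$$

**Step 2: a weighted inequality.** Fix $t>0$. Put $\phi_j=\exp(\min\{d(j),t\})$ and $x_{ij}=|S_{ij}|-|R_{ij}|$. We have $\Theta_{jj}-1=-\sum_{i\ne j}\Theta_{ij}(S_{ij}+R_{ij})$, so (F1) yields

$$
\sum_j\phi_j(\Theta_{jj}-1)\le\sum_{i\ne j}\phi_j|Z_{ij}|x_{ij}+\sum_{j}\sum_{i\ne j}(\phi_i+\phi_j)|V_{ij}|x_{ij}. \tag{4}
$$

Consider a hub $j\notin U$, and let $y_i=b|V_{ij}|/\|V_j\|_2$. Then $\sum_iy_i^2=b^2$. By (K3), $x_{ij}\le e_{ij}-y_i$ whenever $y_i>0$. Completing the square gives

$$
\begin{aligned}
(\phi_i+\phi_j)y_i(e_{ij}-y_i)
&\le\frac{(\phi_i+\phi_j)^2}{4\phi_i}e_{ij}^2-\phi_jy_i^2\\
&=\phi_j\Big[\cosh^2\Big(\frac12\log\frac{\phi_i}{\phi_j}\Big)e_{ij}^2-y_i^2\Big]\\
&\le\phi_j\big[(|S_{ij}|-a+\epsilon)_+^2-y_i^2\big].
\end{aligned}
$$

The last step is trivial when $e_{ij}=0$. Otherwise it holds because $|\log(\phi_i/\phi_j)|$ is at most the length of the pair. Since $j\notin U$, the sum over $i\ne j$ is non-positive. So the columns $V_j$ with $j\notin U$ make a non-positive contribution to (4).

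Among the remaining terms, one involving $Z_{ij}$ is positive only if $|S_{ij}|>\lambda_1$. One involving $V_{ij}$ with $j\in U$ is positive only if $|S_{ij}|>a$. In both cases $i,j\in U^+$, where the weights equal 1. Since $x_{ij}\le1$, (F1) and (3) give

$$
\sum_j\phi_j(\Theta_{jj}-1)\le\sum_{i\ne j\in U^+}|\Theta_{ij}|\le\frac{2u}{\tau}\log\frac2\tau. \tag{5}
$$

**Step 3: locating the hubs.** Every term on the left of (5) is non-negative, because $W$ is a correlation matrix. Let $j\notin U$ be a hub. Then $\psi_a(R_j)=b$ and $\psi_{a-\epsilon}((I-S)_j)\le b$. By Lemma 3(i), $|W_{ij}|\ge\epsilon$ for some $i\ne j$.

Under $N(0,W)$, the variance of coordinate $j$ given all the others is $1/\Theta_{jj}$. This is at most $1-W_{ij}^2$, so $\Theta_{jj}-1\ge\epsilon^2$. Now (5) gives $\phi_j\le e^r$. Letting $t\to\infty$ shows that $d(j)\le r$. Hubs in $U$ have $d(j)=0\le r$. Together with Theorem 1, this proves (a).

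**Step 4: the size bound.** Let $X_0$ be the set of non-isolated nodes of the solution at $\lambda_2-2\epsilon$. Conditions (K1) and (K2) at an isolated node show that $U\subseteq X_0$. Let $X_s$ be the set of nodes within $s$ steps of $X_0$ along pairs with $e_{ij}>0$. With $\Delta=1+b^2/\epsilon^2$, Lemma 3(ii) gives $|X_s|\le n_\epsilon\Delta^s$. In particular, $u\le n_\epsilon\Delta$.

Each pair on a shortest path from $U^+$ has an endpoint outside $U$. It therefore has $e_{ij}\le b$, and length at least $\ell=2\operatorname{arccosh}(1+\epsilon/b)$. So all non-isolated nodes of $G(H_\epsilon)$ lie in $X_{2+\lfloor r/\ell\rfloor}$. Their number is at most

$$
n_\epsilon\Delta^{2}e^{r(\kappa-1)}\le n_\epsilon\Delta^2\Big(\frac{2n_\epsilon\Delta\log(2/\tau)}{\tau\epsilon^2}\Big)^{\kappa-1}.
$$

This proves (b). ∎

## Appendix C: Analysis of Algorithm 1

For positive definite $W$ and $Q$ of order $p$, define

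$$
\mathrm{KL}(W,Q)=\operatorname{tr}(Q^{-1}W)-p-\log\det(Q^{-1}W).
$$

This is twice the Kullback–Leibler divergence of $N(0,W)$ from $N(0,Q)$.

We need two lemmas. The first limits the number of cells with a high score. Its comparison of total and pairwise mutual information follows the idea of Chow and Liu (1968).

**Lemma 4.** *Let $W$ and $Q$ be positive definite correlation matrices, with $Q$ block diagonal over a partition $\mathcal A$. Then*

$$
\sum_{A\in\mathcal A}\ \max_{j\in A}\|W_j-Q_j\|_\infty^2\le2\,\mathrm{KL}(W,Q).
$$

*Proof.* Let $\alpha_A=\max_{i,j\in A}|W_{ij}-Q_{ij}|$ and $\beta_A=\max_{j\in A,\,i\notin A}|W_{ij}|$, with an empty maximum equal to zero. We have

$$
\mathrm{KL}(W,Q)=\sum_A\mathrm{KL}(W_{AA},Q_{AA})+\mathcal I,\qquad \mathcal I=\sum_A\log\det W_{AA}-\log\det W .
$$

For $2\times2$ correlation matrices with off-diagonal entries $w$ and $q$, the divergence is $f(w)-f(q)-f'(q)(w-q)$, where $f(x)=-\log(1-x^2)$. Since $f''\ge2$, this is at least $(w-q)^2$. Marginalization does not increase the divergence, so $\mathrm{KL}(W_{AA},Q_{AA})\ge\alpha_A^2$.

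Now order the parts. By the chain rule, $\mathcal I$ is the sum over $A$ of twice the mutual information, under $N(0,W)$, between $A$ and the earlier parts. The term for $A$ is at least $f(W_{ij})\ge W_{ij}^2$ for every $j\in A$ and every $i$ in an earlier part. Adding this bound to the one for the reverse order gives $2\mathcal I\ge\sum_A\beta_A^2$. The left side of the lemma is at most $\sum_A(\alpha_A^2+\beta_A^2)$, which completes the proof. ∎

The second lemma shows that some missing hub has a high score.

**Lemma 5.** *Suppose that $H$ contains every hub that is a violator of $\Theta^0$, and that the solution $\Theta$ of HGL($H$) differs from $\hat\Theta$. Let $M$ be the set of hubs that are violators of $\Theta$. Then $M$ is non-empty. If $\eta$ is the highest score of a cell meeting $M$, then $\eta>0$ and*

$$
\mathrm{KL}(W,\hat W)\le108\,hmm_0\,\eta^2/\tau^2 .
$$

*Proof.* If $M$ were empty, $\Theta$ would solve HGL($H\cup\hat H$) by Lemma 1. The solution of that problem is $\hat\Theta$, so $M\ne\emptyset$. By (K2), $M$ is disjoint from $H$. Hence $\psi_a(R_j^0)\le b<\psi_a(R_j)$ for $j\in M$, and so $\eta>0$.

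Put $L=3m/\tau$ and $g=3m_0/\tau$. By (F3), $\|\hat\Theta_{BB}\|_1\le L$ for every component $B$ of $\hat\Theta$, and $\|\Theta_j^0\|_1\le g$ for every $j$. Define

$$
D=\mathrm{KL}(W,\hat W)+\mathrm{KL}(\hat W,W)=\langle\hat\Theta-\Theta,W-\hat W\rangle=\|\hat\Theta^{1/2}(W-\hat W)\Theta^{1/2}\|_F^2 .
$$

It suffices to show that $D\le12hgL\eta^2$.

**Step 1: reduction to $M$.** By (F2) for $\Theta$, we have $\langle\Theta,\hat R-R\rangle\le0$. Applying (F2) to $\hat\Theta$, and using $\psi_a(R^0_j)\le b$ on $M$, we obtain

$$
\frac D2\le\sum_{j\in M}\langle\hat V_j,R_j-\hat R_j\rangle\le\sum_{j\in M}\langle\hat V_j,R_j-R_j^0\rangle. \tag{6}
$$

Here $\|R_j-R_j^0\|_\infty=\|W_j-W^0_j\|_\infty\le\eta$.

If a component $B$ of $\hat\Theta$ has $|M\cap B|\,g\eta>1$, its contribution to the last sum is at most

$$
L\eta\le|M\cap B|\,gL\eta^2. \tag{7}
$$

Let $M'$ be the part of $M$ in the other components.

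**Step 2: a single column.** Let $j\in M'$. If $\hat V_{ij}\Theta^0_{ij}>0$, then $R^0_{ij}=\lambda_1\operatorname{sign}(\hat V_{ij})$, so $\hat V_{ij}(R_{ij}-R^0_{ij})\le0$. Otherwise (F1) gives $|\hat V_{ij}|\le|\hat\Theta_{ij}-\Theta^0_{ij}|$. Hence

$$
\langle\hat V_j,R_j-R_j^0\rangle\le\eta\,\|\hat\Theta_j-\Theta_j^0\|_1. \tag{8}
$$

Let $\sigma_j$ be the sign vector of $\hat\Theta_j-\Theta_j^0$. It is supported on the component of $j$, so $\|\hat\Theta\sigma_j\|_1\le L$. The vector $\Theta_j^0$ is supported on the cell of $j$, so $\|(W^0-W)\Theta^0_j\|_\infty\le g\eta$. The identity $\hat\Theta_j-\Theta_j^0=\hat\Theta(W^0-\hat W)\Theta_j^0$ now gives

$$
\|\hat\Theta_j-\Theta_j^0\|_1\le gL\eta+\sigma_j^T\hat\Theta(W-\hat W)\Theta_j^0. \tag{9}
$$

**Step 3: summing the columns.** Let $Y=\sum_{j\in M'}(\hat\Theta^{1/2}\sigma_j)(W^{1/2}\Theta_j^0)^T$. By the Cauchy–Schwarz inequality, the last terms in (9) sum to at most $\sqrt D\,\|Y\|_F$. Also,

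$$
\|Y\|_F^2=\sum_{j,j'\in M'}\big(\sigma_j^T\hat\Theta\sigma_{j'}\big)\big((\Theta_j^0)^TW\Theta_{j'}^0\big).
$$

The first factor vanishes unless $j$ and $j'$ are in the same component, and is at most $L$ in absolute value. Writing $W=W^0+(W-W^0)$ bounds the absolute value of the second factor by $|\Theta^0_{jj'}|+g^2\eta$. For $j\in M'$ in a component $B$, the sum over $j'$ is therefore at most

$$
L\big(g+|M\cap B|\,g^2\eta\big)\le2gL .
$$

Thus $\|Y\|_F^2\le2hgL$. Combining this with (6)–(9), we find

$$
D/2\le hgL\eta^2+\eta\sqrt{2hgLD}.
$$

Solving this quadratic inequality gives $D\le(2+\sqrt2)^2hgL\eta^2\le12hgL\eta^2$. ∎

### Proof of Theorem 3

Part (a) follows from Lemma 1.

For (b), the initial set $H$ has at most $\bar h\bar m\le km_0$ elements, and each round adds at most $km_0$. So $|H|\le\bar hkm_0$ whenever Step 2(a) is run. Since $H\subseteq J$, equation (2) gives $|\mathrm{cl}(H)|\le\bar h\bar mkm_0$.

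For (c), we show that every round gains a hub. This way of counting rounds is due to Clarkson (1995).

By Theorem 1, every hub lies in $J$. A component of $\hat\Theta$ outside $\Omega$ is a single cell, because $\Theta^0$ vanishes between cells. Also, $\hat W_j=W_j^0$ for $j\notin\Omega$. All violators of $\Theta^0$ therefore lie in $\Omega$, and Step 1(c) does not fail.

If $\Theta^0=\hat\Theta$, the first round returns. Otherwise some hub is a violator of $\Theta^0$, since if none were, $\Theta^0$ would solve HGL($\hat H$). So the initial set $H$ contains a hub, and it satisfies the hypothesis on $H$ in Lemma 5.

Consider a round that does not return, and take $\eta$ from Lemma 5. Apply Lemma 4 with $Q=\hat W$ and the partition into components of $\hat\Theta$. It shows that at most $216\,hmm_0/\tau^2$ cells outside $\Omega$ have score at least $\eta$. There are at most $hm$ cells inside $\Omega$. Hence at most $k$ cells have score at least $\eta$, and Step 2(d) selects a cell meeting $M$. This adds a new hub to $H$.

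If round $h$ is reached, it therefore starts with $\hat H\subseteq H$, and it returns $\hat\Theta$. ∎

## Appendix D: A Linear Bound for Most Tuning Parameters

Keep $S$, $\lambda_1$ and $b$ fixed, and write $N(a)$ for the value of $N$ at $\lambda_2=2a$. The cells and $\Theta^0$ do not depend on $a$. Let $\epsilon$ and $\Gamma$ be as in Theorem 4.

**Lemma 6.** *Let $\epsilon\le a'\le a-\epsilon$. For the solution of any HGL($H$) at $a$, the set $T=\{j:\psi_a(R_j)\ge b\}$ satisfies $|\mathrm{cl}(T)|\le\Gamma N(a')$.*

*Proof.* Use primes for the HGL solution at $a'$. We have $\psi_a(R'_j)\le b$ for all $j$. Concavity and (F2) give

$$
\log\det W'-\log\det W\le\langle\Theta,R'-R\rangle\le0 .
$$

Fact (F2) also gives $\langle\Theta^0,W-W^0\rangle\le0$. Therefore

$$
\mathrm{KL}(W,W^0)\le\log\det W^0-\log\det W'\le\log\det\Theta'_{\Omega'\Omega'}\le N'\log(3/\epsilon).
$$

The second inequality uses the agreement of $W^0$ and $W'$ outside $\Omega'$, and $\det W^0_{\Omega'\Omega'}\le1$. The third uses the arithmetic–geometric mean inequality and (F3), with $\tau'\ge\epsilon$.

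For $j\notin\Omega'$ we have $\psi_{a'}(R_j^0)\le b$. By Lemma 3(i), each $j\in T\setminus\Omega'$ has $\|W_j-W_j^0\|_\infty\ge\epsilon$. Lemma 4, with $Q=W^0$ and the partition into cells, gives

$$
|T|\le N'+2m_0N'\epsilon^{-2}\log(3/\epsilon)\le3m_0N'\epsilon^{-2}\log(3/\epsilon).
$$

By Lemma 3(ii), each set $\mathrm{cl}(\{j\})\setminus\Omega'$ consists of at most $1+b^2/\epsilon^2$ cells. Hence

$$
|\mathrm{cl}(T)|\le N'+|T|\,m_0(1+b^2/\epsilon^2)\le\Gamma N'. \qquad ∎
$$

### Proof of Theorem 4

Let $\bar N(x)=\max_{y\ge x}N(y)$. This function is non-increasing, takes values in $\{0,\dots,p\}$, and vanishes for $x\ge\lambda_1$.

For the full HGL problem, every hub belongs to $T$, so $\Omega\subseteq\mathrm{cl}(T)$. Lemma 6 thus gives

$$
\bar N(a+\epsilon)\le\Gamma N(a)\qquad\text{for }a\ge\epsilon. \tag{10}
$$

Call $a$ exceptional if $a<2\epsilon$, or if $a\ge2\epsilon$ and $\bar N(a-\epsilon)>2\bar N(a+\epsilon)$. In the second case, there is an integer $0\le i\le\log_2p$ with

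$$
\bar N(a+\epsilon)<2^i\le\bar N(a-\epsilon).
$$

Then $a$ is within $\epsilon$ of $\sup\{x:\bar N(x)\ge2^i\}$. So the exceptional values of $\lambda_2=2a$ are covered by at most $2+\log_2p$ intervals of length $4\epsilon$.

Let $a$ be non-exceptional. If $h=0$, the working set is empty. Otherwise, by Theorem 3(c), $H$ is always contained in a union of at most $h$ sets of violators. By (2), Lemma 6 and (10),

$$
|\mathrm{cl}(H)|\le h\Gamma N(a-\epsilon)\le2h\Gamma\bar N(a+\epsilon)\le2h\Gamma^2N(a). \qquad ∎
$$

## Appendix E: Reduction From Triangle Detection

### Proof of Theorem 5

**Construction.** Take three copies $X_1,X_2,X_3$ of the vertex set, and let $C_1$ be their union. Let $F$ be the adjacency matrix on $C_1$ that joins $X_1$ to $X_2$, and $X_2$ to $X_3$, according to the given graph. Let $F'$ join $X_1$ to $X_3$ in the same way. The graph has a triangle if and only if $F'_{ij}=1$ and $(F^2)_{ij}\ge1$ for some $i,j$.

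Let $C_2$ consist of $t=\lceil\sqrt{3n}\,\rceil^2$ further nodes. Set

$$
a=\frac1{100t},\qquad\lambda_1=2a,\qquad b=a\sqrt t,\qquad x=\frac c{n^3},
$$

where $c>0$ is a sufficiently small rational absolute constant. On $C_1$, let

$$
S=I+(2a+x)F-(a-x^2/2)F' .
$$

For each $j\in X_1$, set $S_{ij}=S_{ji}=2a$ for exactly $t-\deg(j)$ nodes $i\in C_2$, where $\deg(j)$ is the degree in the given graph. All remaining entries agree with the identity. The matrix $S$ is strictly diagonally dominant, and hence positive definite.

**The graphical lasso on $C_1$.** In this step, all matrices are restricted to $C_1$. Put $\tilde\Theta=I-xF+x^2\operatorname{diag}(F^2)$. Since $\|F\|_F\le2n$, the Neumann series gives

$$
\tilde W=\tilde\Theta^{-1}=I+xF+x^2\big(F^2-\operatorname{diag}(F^2)\big)+E,\qquad\|E\|_F=O(n^3x^3).
$$

Choose $c$ so that $17\|E\|_F<x^2/2$, $x\le a$ and $(2n+1)x^2\le a$. The eigenvalues of $\tilde W$ and $W^0$ lie in $[1/2,2]$ by diagonal dominance, using $|W^0_{ij}-S_{ij}|\le2a$ for the latter.

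Let $\tilde S$ agree with $\tilde W$ on the diagonal, equal $\tilde W_{ij}+2a$ where $F_{ij}=1$, and agree with $S$ elsewhere. Since $F$ is bipartite, $F^2$ vanishes on its support. Hence $\|\tilde S-S\|_F\le\|E\|_F$.

The matrix $\tilde W-\tilde S$ is a subgradient of the off-diagonal $\ell_1$ penalty at $\tilde\Theta$. Monotonicity of subgradients gives

$$
\tfrac14\|\tilde\Theta-\Theta^0\|_F^2\le\langle\tilde\Theta-\Theta^0,W^0-\tilde W\rangle\le\langle\tilde\Theta-\Theta^0,S-\tilde S\rangle .
$$

Thus $\|\tilde\Theta-\Theta^0\|_F\le4\|E\|_F$ and $\|\tilde W-W^0\|_F\le16\|E\|_F$. For distinct $i,j\in C_1$, we conclude the following.

- If $F_{ij}=1$, then $\Theta^0_{ij}<0$, so $|R^0_{ij}|=2a$.
- If $F'_{ij}=1$, then $R^0_{ij}$ differs from $a-x^2/2+x^2(F^2)_{ij}$ by less than $x^2/2$. So $|R^0_{ij}|>a$ exactly when $(F^2)_{ij}\ge1$.
- Otherwise, $|R^0_{ij}|\le a$.

**Conclusion.** By Lemma 2, the full graphical lasso solution is block diagonal over $C_1,C_2$, and equals the identity on $C_2$.

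For $j\in X_1$, the neighbors of $j$ in $X_2$ and $C_2$ contribute exactly $ta^2=b^2$ to $\psi_a(R_j^0)^2$. So $j$ is a violator exactly when its vertex lies in a triangle. Every other node has $\psi_a(R_j^0)^2\le3na^2\le b^2$. If there is no triangle, it follows that $\hat\Theta=\Theta^0$, which is block diagonal.

Conversely, suppose that $\hat\Theta$ is block diagonal over $C_1,C_2$. By (F1) and Lemma 1, its restriction to $C_1$ solves HGL on $C_1$. The restriction of $\Theta^0$ solves the same problem, because the entries within $C_1$ contribute at most $3na^2\le b^2$ to each $\psi_a(R_j^0)^2$. By uniqueness, $\hat R_j=R_j^0$ for all $j\in C_1$. Condition (K2) now shows that no node of $X_1$ is a violator of $\Theta^0$. Hence the graph has no triangle. ∎
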